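# How Powerful Can a Regression Procedure Be Without Knowing the Design?

Claude

*Autonomous unpublished manuscript*

## Abstract

When the distribution of the covariates (the design) is fixed, metric entropy limits the set of regression functions that a procedure can estimate at a given rate. We ask what one procedure can do under all designs at once. We consider squared $L_2$ risk with Gaussian errors, any Borel-parametrized class of $[0,1]$-valued functions on a Polish space, and rates whose constants may depend on the design and on the function. For every non-increasing rate $r(n)\ge 1/n$, one procedure attains $r$ under all designs if and only if the class contains no infinite tree of local packings for $r$. If each discrete design has its own procedure with rate $r$, then a single procedure has rate $r(n)+(\log n)/n$ under every design. This threshold is exact: whenever $\liminf nr(n)/\log n=0$, some class is learnable at rate $1/n$ under each known design, but not at rate $r$ by any single procedure. It follows that the entropy bound of Yang (2007), imposed one design at a time, characterizes distribution-free learning at rate $n^{-\gamma}$ for $0<\gamma<1$. We also characterize the classes that admit risk $o(1/n)$.

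## 1 Introduction

Much of the appeal of modern regression methods is that they need no model for the covariates. Some estimators are consistent under every design (Stone (1977)), although a rate of convergence requires a restriction on the regression function (see Györfi et al. (2002, Chapter 3)). One would like to know exactly which restrictions suffice.

Yang (2007) studied this for an arbitrary procedure and a fixed design $P$. For $0<\gamma<1$, he showed that the bounded functions estimated with risk at most $Cn^{-\gamma}$ for all $n$ have $L_2(P)$ entropy $O(\epsilon^{-2(1-\gamma)/\gamma})$. He then matched the procedure by averaging over nets of such sets. The nets are taken in $L_2(P)$, and he assumes that $P$ is known, or is within constant factors of a known measure.

Without that assumption there are uncountably many geometries. In each of them a class may split in a different way into countably many pieces of small entropy. The problem thus concerns an exchange of quantifiers: if every design has a good procedure, is some procedure good for every design? The answer is not obvious. In noiseless classification, finite entropy characterizes learnability under a known design (Benedek and Itai (1991)), but even a uniform entropy bound is insufficient over a general family of designs (Dudley et al. (1994)). Göpfert et al. (2019) give families in which unlabeled data improve the rate.

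For constants that are uniform over the class and the design, Rakhlin, Sridharan and Tsybakov (2017) obtain regression rates from empirical entropy. We allow the constants to depend on both. Lower bounds in this sense were proved for particular classes by Antos and Lugosi (1998) and Antos, Györfi and Kohler (2000). The closest general theory is that of Bousquet et al. (2021), who characterize such "universal" rates in noiseless binary classification through infinite trees and games. Hanneke and Moran (2026) treat agnostic classification. Attias et al. (2024) study noiseless regression under cut-off and absolute losses, and Høgsgaard, Rebeschini and Wegel (2026) study squared loss for finite and countable classes. To our knowledge, no characterization was available for noisy regression over general classes.

We give one for bounded, measurably parametrized classes and every non-increasing rate $r(n)\ge1/n$. Among these rates, the quantifiers can be exchanged for all such classes exactly when
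$$\liminf_{n\to\infty}\frac{nr(n)}{\log n}>0 .$$
They can also be exchanged for risk $o(1/n)$. These statements concern rates that hold under all designs. They do not say that a faster rate available under one favorable design can be matched. Our procedures are existence constructions, with no claim of computational efficiency.

Section 2 proves a dichotomy for function classes. Section 3 uses it to characterize the attainable rates. Section 4 determines the value of knowing the design and gives the converse to Yang's entropy bound. Section 5 deals with rates faster than $1/n$.

## 2 Either a tree or a way to exclude patterns

Throughout, $\mathcal X$ is a Polish space. A *design* is a Borel probability measure on $\mathcal X$, and it is *discrete* if it is carried by a countable set. A *measurable class* is a family $\mathcal F=\{f_\theta:\theta\in\Theta\}$, where $\Theta$ is Polish and $(\theta,x)\mapsto f_\theta(x)\in[0,1]$ is Borel. The class need not be closed in any sense. For a tuple $x$ of points, $f(x)$ denotes the vector of values of $f$.

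In our trees each node has a finite, positive number of children, and the root has level 1. A *branch* is an infinite path from the root. A family $(f_b)$ indexed by branches is *Borel* if $b\mapsto f_b(x)$ is Borel for each $x$.

A *menu* of type $(m_1,\dots,m_k)$ is a finite nonempty list of closed subsets of $[0,1]^{m_1+\dots+m_k}$, called its entries. Fix a countable collection $\mathfrak M$ of menus.

A *selector* $\tau$ has a type $(m_1,\dots,m_{k-1})$ and a length $t=m_1+\dots+m_{k-1}$, where $k=1$, $t=0$ is allowed. For each $m\geq1$, each menu $\mathcal C\in\mathfrak M$ of type $(m_1,\dots,m_{k-1},m)$ and each $(z,x)\in\mathcal X^t\times\mathcal X^m$, it picks an entry $\tau(\mathcal C;z,x)$. The choice must be universally measurable in $(z,x)$. Given $P$ and $f$, call $z$ *reliable* for $\tau$ if, for every such menu,
$$f(z,x)\notin\tau(\mathcal C;z,x)\quad\text{for }P^m\text{-almost all }x .$$
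A reliable tuple lets us discard one entry of any menu without seeing a response.

LEMMA 1: *For a measurable class $\mathcal F$ and a countable collection $\mathfrak M$ of menus, at least one of the following holds.*

*(A) There are a tree and a Borel family $(f_b)$ in $\mathcal F$ as follows. Each node $u$ carries a tuple $x_u$ and a menu from $\mathfrak M$ whose entries correspond to the children of $u$. If $u_1,\dots,u_k=u$ is the path to $u$, the type of this menu is given by the lengths of $x_{u_1},\dots,x_{u_k}$. For every branch $b$ through $u$, the vector $f_b(x_{u_1},\dots,x_{u_k})$ lies in the entry that $b$ takes at $u$.*

*(B) There is a countable set of selectors such that, for every design $P$ and every $f\in\mathcal F$, the reliable tuples of one of them have positive $P^t$-probability.*

We use the following result of Gale and Stewart (1953) and Bousquet et al. (2021, Theorem B.1). Two players alternate forever, player I moving in Polish spaces and player II in countable sets. Suppose that the set of plays won by II is coanalytic, and that each such play has a finite initial segment all of whose continuations are won by II. Then either I has a winning strategy, or II has a universally measurable one.

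The idea of excluding patterns by means of a winning strategy is due to Bousquet et al. To keep the branches inside $\mathcal F$, rather than in a closure of it, we add the classical device of unfolding a game (Kechris (1995, Section 21)).

PROOF: If $\mathfrak M$ is empty, (B) is trivial, so assume it is not. The graph $G=\{(\theta,x,f_\theta(x))\}$ is Borel. Hence it is the image of a closed set $\Omega\subset\mathbb N^{\mathbb N}$ under a continuous bijection with Borel inverse (Kechris (1995, 13.7 and 15.2)). Let $c(\theta,x)\in\Omega$ be the preimage of $(\theta,x,f_\theta(x))$. Then, for each fixed $x$,
$$c(\theta_j,x)\text{ converges}\ \Longrightarrow\ \theta_j\to\theta\ \text{ and }\ f_{\theta_j}(x)\to f_\theta(x)\ \text{ for some }\theta. \tag{1}$$

In round $k$ of our game, I names a tuple $x_k$ of some length $m_k$, a menu from $\mathfrak M$ of type $(m_1,\dots,m_k)$, and a string of $k$ integers for each point named in earlier rounds. Then II picks an entry of the menu. A parameter $\theta$ is *compatible* with the round if $f_\theta(x_1,\dots,x_k)$ lies in that entry and each string is an initial segment of $c(\theta,x)$ at its point $x$.

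Player II wins if, at some round, I makes a move of the wrong shape or no $\theta$ is compatible with all rounds so far. Compatibility is a Borel relation, so the set of such plays is coanalytic, and the quoted theorem applies.

Suppose I has a winning strategy. The possible replies of II form a tree, whose nodes carry the moves of I. For a branch $b$, choose $\theta_j$ compatible with its first $j$ rounds. If $x$ is named along $b$, each coordinate of $c(\theta_j,x)$ is eventually constant. By (1), $\theta_j$ tends to some $\theta_b$, and $f_{\theta_j}\to f_{\theta_b}$ at all these points. The entries are closed, so $f_b=f_{\theta_b}$ lies in each chosen entry. For a point $x$ named at the root and $k\ge2$, the first $k$ coordinates of $c(\theta_b,x)$ are announced at level $k$. Thus $b\mapsto\theta_b$ is continuous, and (A) holds.

Suppose instead that II has a universally measurable winning strategy. Fix the menus of rounds $1,\dots,k-1$ and the strings of rounds $1,\dots,k$. The reply in round $k$, as a function of the last menu and of all the points, is then a selector. There are countably many selectors of this form.

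Fix $P$ and $f=f_\theta$. The sets of reliable tuples are universally measurable by Fubini's theorem. Assume that all of them are null. Then some Borel $P^{\mathbb N}$-null set $E\subset\mathcal X^{\mathbb N}$ contains every sequence that begins with a tuple reliable for one of our selectors. Call a tuple $z$ *safe* if the section of $E$ at $z$ is null. The empty tuple is safe, and a safe tuple is never reliable. Almost every extension of a safe tuple by a given number of points is safe.

Suppose that $k-1$ rounds have been played, that $\theta$ is compatible with them, and that the points named form a safe tuple $z$. Let I announce the true strings of $\theta$ in round $k$. This determines a selector $\tau$. Since $z$ is not reliable, some menu $\mathcal C$ satisfies $f(z,x)\in\tau(\mathcal C;z,x)$ on a set of $x$ of positive probability. Let I play $\mathcal C$ and such an $x$ for which $(z,x)$ is safe. Then $\theta$ is compatible with round $k$ too. Continuing in this way defeats the winning strategy of II, a contradiction. Hence (B) holds. ∎

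## 3 Which rates can one procedure attain under every design?

We observe $n$ independent copies of $(X,Y)$, where
$$Y=f(X)+\varepsilon,\qquad X\sim P,$$
and $\varepsilon$ is standard normal and independent of $X$. A *procedure* $\delta$ is a sequence of $[0,1]$-valued estimators $\hat f_n(x)$, universally measurable in the data and $x$. With $\|\cdot\|_P$ the $L_2(P)$ norm, its risk is
$$R(P,f;n;\delta)=E\|\hat f_n-f\|_P^2 .$$

A *rate* is a non-increasing sequence $r(n)\to0$ with $1/n\le r(n)\le1$. We say that $\delta$ *attains* $r$ at $(P,f)$ if, for some $C=C(P,f)\ge1$,
$$R(P,f;n;\delta)\le C\,r(\lceil n/C\rceil)\quad\text{for all }n .$$
When $nr(n)$ is non-decreasing, this just means that the risk is $O(r(n))$.

An *$r$-tree* for $\mathcal F$ is a tree with a Borel family $(f_b)$ in $\mathcal F$, in which each node $u$ carries a finitely supported design $Q_u$, an integer $n_u\ge1$ and a radius $\rho_u>0$. If $u$ has level $k$ and $M_u$ children, we require:

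- **(T1)** $\log M_u\ge k\,n_u\rho_u^2$.
- **(T2)** $\|f_b-f_{b'}\|_{Q_u}^2\ge k\,r(n_u)$ if $b$ and $b'$ pass through different children of $u$.
- **(T3)** $\|f_b-f_{b'}\|_{Q_{u'}}\le\rho_u$ if $b$ and $b'$ pass through $u$, and $u'$ is $u$ or an ancestor of $u$.

Each node is a local packing that is too rich for the rate $r$, by a factor growing with the level. The condition on ancestors prevents earlier design points from revealing which child is taken. The three conditions imply
$$n_u\rho_u^2\ge k\,n_ur(n_u)\ge k,\qquad \log M_u\ge k^2. \tag{2}$$

THEOREM 1: *Let $\mathcal F$ be a measurable class and $r$ a rate.*

*(i) If $\mathcal F$ has no $r$-tree, one procedure $\delta$ attains $r$ at $(P,f)$ for every design $P$ and every $f\in\mathcal F$. Moreover, for each such pair there is a $C$ such that, for all Borel $g:\mathcal X\to[0,1]$ and all $n$,*
$$R(P,g;n;\delta)\le20\|g-f\|_P^2+C\,r(\lceil n/C\rceil). \tag{3}$$

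*(ii) If $\mathcal F$ has an $r$-tree, every procedure fails to attain $r$ at some $(P,f)$ with $P$ discrete and $f\in\mathcal F$.*

REMARKS:

1. Part (i) uses only the bound $E(e^{\lambda\varepsilon}\mid X)\le e^{\lambda^2/2}$ for all real $\lambda$, so it covers binary responses as well.

2. Like the procedure of Yang (2007, Section 5), ours is built from one-term approximations in finite dictionaries. Here the dictionaries are computed from unlabeled covariates.

3. Dictionaries for countably many classes, each with its own rate, can be pooled in Step 5 below. One procedure then adapts to all of them.

4. The growth bound (6) is of the kind used by Birgé (2006). Step 5 is a complexity penalization argument in the style of Barron and Cover (1991), and Step 6 is the leave-one-out argument of Haussler, Littlestone and Warmuth (1994). The vote among tuples in Steps 2 and 3 is what avoids a logarithmic loss.

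PROOF OF PART (i): For $v\in\mathbb R^m$ write $|v|^2=m^{-1}\sum_i v_i^2$, always normalizing by the length of the vector in question.

*Step 1: the menus.* Cut a vector of length $m_1+\dots+m_k$ into blocks $v_{(1)},\dots,v_{(k)}$. A menu of type $(m_1,\dots,m_k)$ is specified by an integer $\nu\ge1$, a rational $\rho>0$ and rational vectors $v^1,\dots,v^M$ in the unit cube. With $\epsilon=\sqrt{k\,r(\nu)}$, these must satisfy
$$
\begin{aligned}
&\log M\ge k\nu\rho^2,\\
&|v^i_{(k)}-v^{i'}_{(k)}|\ge3\epsilon &&(i\ne i'),\\
&|v^i_{(h)}-v^{i'}_{(h)}|\le\rho-2\epsilon &&(\text{all }i,i'\text{ and }h\le k).
\end{aligned}\tag{4}
$$
The entries are the closed sup-norm balls of radius $\epsilon$ centered at the $v^i$. Menus with different specifications are regarded as different.

Apply Lemma 1 to this countable collection. In case (A), take $Q_u$ to be the empirical distribution of $x_u$, and take $(n_u,\rho_u)$ to be the pair $(\nu,\rho)$ of the menu at $u$. The triangle inequality turns (4) into (T1)–(T3). There is no $r$-tree, so (B) holds.

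*Step 2: the dictionaries.* Fix a selector $\tau$ from (B), of type $(m_1,\dots,m_{k-1})$ and length $t$, and an integer $q\ge1$. Put $K=4000\,kq(t+1)$. For $m\ge K$ set
$$\nu=\lceil m/K\rceil,\qquad \epsilon^2=k\,r(\nu),\qquad s^2=9\epsilon^2+t/m .$$

Let $x\in\mathcal X^m$. Let $I$ be an ordered $t$-tuple of distinct indices from $\{1,\dots,m\}$, and let $I^c$ list the remaining indices in increasing order. Say that $I$ *excludes* a grid vector $w\in\{0,1/m,\dots,1\}^m$ if $(w_I,w_{I^c})$ is the center of the entry $\tau(\mathcal C;x_I,x_{I^c})$ for some menu $\mathcal C$ of type $(m_1,\dots,m_{k-1},m-t)$ with integer $\nu$.

Keep $w$ if at least a fraction $1/q$ of the tuples $I$ do not exclude it. Going through the kept vectors in lexicographic order, form a maximal subset $D(x)$ with pairwise distances at least $s$. The map $x\mapsto D(x)$ has finitely many values and is universally measurable.

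*Step 3: the dictionaries are locally small.* We claim that, for all $x$, all $y\in[0,1]^m$ and all $a>0$,
$$\#\{w\in D(x):|w-y|\le a\}\le2q\,e^{ma^2/80}. \tag{5}$$
Call the set on the left $U$. It has at most one element if $a<s/2$, so assume that $a\ge s/2$ and that $U$ is nonempty.

For $w\in U$ and a uniformly random $I$, the mean of $\sum_{i\in I}(w_i-y_i)^2$ is at most $ta^2$. By Markov's inequality, with probability at least $1/(2q)$ this sum is at most $2qta^2$ and $I$ does not exclude $w$. Hence one tuple $I$ has both properties for all $w$ in a set $V\subset U$ with $\#V\ge\#U/(2q)$.

Rearrange the vectors of $V$ as $(w_I,w_{I^c})$. On the last block, distinct vectors have squared distance at least $(ms^2-t)/(m-t)\ge9\epsilon^2$. Since $m\ge2t$, this squared distance is at most $8a^2$. On each earlier block the squared distance is at most $8qta^2$. As $2\epsilon\le4a/3$, there is a rational $\rho$ with
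$$\sqrt{8q(t+1)}\,a+2\epsilon\le\rho\le5\sqrt{q(t+1)}\,a .$$
The last two conditions in (4) therefore hold. If the first held too, these vectors would be the centers of a menu, and $I$ would exclude one of them. Using $\nu\le2m/K$, we conclude that
$$\log\#V<k\nu\rho^2\le ma^2/80 .$$
This proves (5). Integrating it gives
$$\sum_{w\in D(x)}e^{-m|w-y|^2/40}\le\int_0^\infty e^{-v}\,2q\,e^{v/2}\,dv=4q. \tag{6}$$

*Step 4: one dictionary approximates $f$.* Fix $P$ and $f\in\mathcal F$. By (B), choose $\tau$ and $q$ so that the reliable tuples have probability at least $2/q$. Let $\mathbf X\sim P^m$.

Two independent random index tuples overlap with probability at most $t^2/m$. So the fraction of $I$ for which $\mathbf X_I$ is reliable has variance at most $t^2/m$. By Chebyshev's inequality, this fraction is at least $1/q$ except with probability $q^2t^2/m$.

Round $f(\mathbf X)$ to the grid. Each coordinate changes by at most $1/m\le\epsilon$, so an entry centered at the rounded vector contains the true one. Almost surely, therefore, no $I$ with $\mathbf X_I$ reliable excludes the rounded vector. With probability at least $1-q^2t^2/m$ it is kept, and then
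$$\min_{w\in D(\mathbf X)}|w-f(\mathbf X)|\le s+1/m. \tag{7}$$

*Step 5: selection from half of the responses.* Enumerate the pairs $(\tau,q)$ as $(\tau_j,q_j)$, with constants $K_j$ and dictionaries $D_j$. Put $\Lambda_j=\log(4q_j2^j)$.

Let the true regression function be $g$. Condition on $\mathbf X$ and write $y=g(\mathbf X)$. Let $\xi_1,\dots,\xi_m$ be independent fair bits. Choose $(\hat j,\hat w)$ to minimize
$$\tfrac14\sum_{i=1}^m\xi_i(Y_i-w_i)^2+\Lambda_j$$
over $j\le m$ with $K_j\le m$ and $w\in D_j(\mathbf X)$. Ties are broken in a fixed order, and $\hat w=0$ if there is no candidate.

Let $S(w)=\frac14\sum_i\xi_i\{(Y_i-w_i)^2-\varepsilon_i^2\}$. Then $ES(w)=m|w-y|^2/8$, and
$$Ee^{-S(w)}\le\prod_{i=1}^m\frac{1+e^{-(w_i-y_i)^2/8}}2\le e^{-m|w-y|^2/20}.$$
The last step uses $(1+e^{-v})/2\le e^{-v/2+v^2/8}$ with $0\le v\le1/8$. Summing over the candidates and applying (6), we obtain
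$$E\exp\{m|\hat w-y|^2/40-S(\hat w)-\Lambda_{\hat j}\}\le\sum_j4q_je^{-\Lambda_j}\le1 .$$
Jensen's inequality and the minimizing property now give, for every candidate $(j,w)$,
$$E\big(|\hat w-y|^2\mid\mathbf X\big)\le5|w-y|^2+40\Lambda_j/m. \tag{8}$$

*Step 6: prediction at a new point.* Given $n$ observations and a point $x$, put $m=n+1$. For each $i\le m$ and each $\xi\in\{0,1\}^m$ with $\xi_i=0$, insert $x$ at position $i$ among the observed covariates and compute $\hat w_i$. No response at $x$ is needed. Let $\hat f_n(x)$ be the average of these numbers. By convexity,
$$R(P,g;n;\delta)\le\frac1m\sum_{i=1}^mE\big[(\hat w_i-g(X_i))^2\mid\xi_i=0\big]\le2E|\hat w-g(\mathbf X)|^2 .$$
Let $j$ index the pair chosen in Step 4. For $m\ge\max(j,K_j)$, (7) and (8) bound the right side by
$$20\|g-f\|_P^2+20(s+1/m)^2+(80\Lambda_j+2q^2t^2)/m .$$
Since $1/m\le r(\nu)\le r(\lceil n/K_j\rceil)$, this gives (3) for such $m$. Enlarging $C$ covers the finitely many remaining sample sizes. ∎

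For part (ii), and again in Section 4, we need a form of Fano's inequality.

LEMMA 2: *Let $u$ be a node of level $k\ge2$ in an $r$-tree. Let $b$ be a random branch through $u$ that takes a uniformly distributed child of $u$. If the mutual information between $b$ and the data is at most $kn_u\rho_u^2/4$, then any estimator satisfies*
$$\|\hat f-f_b\|_{Q_u}^2\ge k\,r(n_u)/4$$
*with probability at least $1/2$.*

PROOF: For each child, consider the functions at $L_2(Q_u)$ distance less than $\frac12\sqrt{kr(n_u)}$ from some $f_{b'}$ with $b'$ through that child. By (T2) these open sets are disjoint, so they define a rule for guessing the child from $\hat f$. By Fano's inequality, (T1) and (2), the rule fails with probability at least $1-1/4-(\log2)/4>1/2$. ∎

We bound mutual information by the largest Kullback–Leibler divergence from a fixed reference law, as in Yang and Barron (1999). The designs in our lower bounds are carried by the countably many points of the tree. On these points an estimator agrees almost everywhere with a Borel function of the responses, so the probabilities below are measurable in $b$.

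PROOF OF PART (ii): Choose weights $\lambda_j$ and levels $k_1<k_2<\cdots$ recursively. For a node $u$ of level $k_j$, put $N_u=jn_u$. At stage $j$, let
$$\lambda_j=\frac{2^{-j}}{10\max N_u},$$
where the maximum is over the finitely many nodes of levels $k_1,\dots,k_{j-1}$ and equals 1 for $j=1$. Then take $k_j\ge4j/\lambda_j$.

Let $\lambda_0=1-\sum_{j\ge1}\lambda_j$. With $u_j(b)$ the node of $b$ at level $k_j$, define
$$P_b=\lambda_0Q_{\rm root}+\sum_{j\ge1}\lambda_jQ_{u_j(b)} .$$
Draw $b$ by taking a uniform child at every node, and draw the data from $(P_b,f_b)$.

Condition on $u_j(b)=u$ and take $N_u$ observations. With probability at least $9/10$, independently of $b$, no covariate is drawn from a mixture component of index greater than $j$. Given this event, the design is a mixture of $Q_u$ and designs of its ancestors, and it depends on $u$ only. By (T3), the mutual information is then at most
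$$N_u\rho_u^2/2\le k_jn_u\rho_u^2/4 .$$
Since $P_b\ge\lambda_jQ_u$, Lemma 2 shows that, with probability at least $9/20$,
$$\|\hat f_{jn_u}-f_b\|_{P_b}^2\ge j\,r(n_u). \tag{9}$$

Let $p_j(b)$ be the probability of (9) given $b$, with $u=u_j(b)$. Then $Ep_j(b)\ge9/20$. By Fatou's lemma applied to $1-p_j$, some branch has $p_j(b)\ge2/5$ for infinitely many $j$. For these $j$, the risk at sample size $jn_u$ is at least $\frac25j\,r(n_u)$. If $r$ were attained with constant $C$, that risk would be at most $C\,r(n_u)$ for all $j\ge C$. This is impossible. ∎

## 4 How much is knowledge of the design worth?

In the last proof the design depends on the branch, so a statistician who knew it might read off the regression function. We now ask whether a single design, announced in advance, can be equally hard. Put
$$L(n)=(1+\log n)/n .$$

THEOREM 2: *Let $\mathcal F$ be a measurable class and $r$ a rate. Suppose that for every discrete design $P$ there is a procedure $\delta_P$ that attains $r$ at $(P,f)$ for all $f\in\mathcal F$. Then one procedure attains $\max(r,L)$ at $(P,f)$ for all designs $P$ and all $f\in\mathcal F$.*

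REMARK: The procedures $\delta_P$ may depend on $P$ in any way, and their constants need not be bounded. Nothing is assumed about designs that are not discrete.

PROOF: Replacing $r$ by $\max(r,L)$, we may assume $r\ge L$. By Theorem 1 it suffices to rule out an $r$-tree. Suppose there is one. We construct a discrete design under which no procedure attains $r$ on all of $\mathcal F$.

Start a first-in, first-out queue that contains the root. We select nodes $u_1,u_2,\dots$ and write $N_j=jn_{u_j}$. At stage $j$, let $H_j$ be the union of the supports of $Q_{\rm root},Q_{u_1},\dots,Q_{u_{j-1}}$. Put $\lambda_j=2^{-j}/\max_{i<j}N_i$, where the empty maximum is 1. Remove the first node from the queue, and choose a descendant $u_j$ of it at a level
$$k_j\ge4j(1+\#H_j)/\lambda_j .$$
Append the children of $u_j$ to the queue. Every queued node is eventually removed. Define
$$P=\Big(1-\sum_{j\ge1}\lambda_j\Big)Q_{\rm root}+\sum_{j\ge1}\lambda_jQ_{u_j}.$$

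Draw a branch as follows. Go to $u_1$, take a uniform child, go to the descendant selected for that child, and repeat. The branch visits selected nodes with indices $j_1<j_2<\cdots$.

Condition on $j_h=j$, write $u=u_j$, and take $N_j$ observations from $(P,f_b)$. We use the following reference law. The covariates have law $P$. Outside $H_j$, the regression function is $f_{b_0}$ for a fixed branch $b_0$ through $u$. At the points of $H_j$, its values are independent standard normal variables.

If a point of $H_j$ is observed $\nu$ times and has true value $\mu\in[0,1]$, it contributes the divergence
$$D\big(N(\sqrt\nu\mu,1)\,\|\,N(0,1+\nu)\big)\le\tfrac12\log(1+\nu).$$
The points outside $H_j$ contribute at most
$$\frac{N_j}2\Big(\lambda_j\rho_u^2+\sum_{i>j}\lambda_i\Big)\le\frac{jn_u\rho_u^2+1}2 .$$
The assumption $r\ge L$ enters here. Together with (2), it gives
$$\log(1+N_j)\le j(1+\log n_u)\le jn_u\rho_u^2 .$$
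The mutual information is therefore at most
$$j(1+\#H_j)\,n_u\rho_u^2\le k_jn_u\rho_u^2/4 .$$

By Lemma 2, $\|\hat f_{jn_u}-f_b\|_P^2\ge j\,r(n_u)$ with conditional probability at least $1/2$. This holds for every $h$, and $j_h\ge h$. Applying Fatou's lemma along $h$, as in the proof of Theorem 1(ii), we find that every procedure fails to attain $r$ at some $(P,f_b)$. This contradicts the existence of $\delta_P$. ∎

For a fixed design we use the combining inequality of Yang (2001), in the form of display (6) in Yang (2007). Given countably many procedures $\delta_j$ and positive weights $\pi_j$ with sum at most 1, there is a procedure $\delta^*$ such that, for all $[0,1]$-valued $f$ and $n\ge2$,
$$R(P,f;n;\delta^*)\le C_0\inf_j\Big\{R(P,f;\lfloor n/2\rfloor;\delta_j)+\frac{1+\log(1/\pi_j)}n\Big\}, \tag{10}$$
where $C_0$ is an absolute constant.

COROLLARY 1: *Let $\mathcal F$ be a measurable class, $0<\gamma<1$ and $p=2(1-\gamma)/\gamma$. The following are equivalent.*

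*(a) One procedure has risk $O(n^{-\gamma})$ at every design and every $f\in\mathcal F$.*

*(b) For every design $P$, the class $\mathcal F$ is a countable union of sets whose packing entropy in $L_2(P)$ is $O(\epsilon^{-p})$.*

*(c) Statement (b) holds for every discrete design.*

*The decomposition and all constants may depend on $P$.*

PROOF: Theorem 2 of Yang (2007) says that, for a fixed design and procedure, the functions with $\|f\|_P\le1$ and risk at most $Cn^{-\gamma}$ for all $n$ have entropy $O(\epsilon^{-p})$. Taking $C=1,2,\dots$ shows that (a) implies (b), which implies (c).

Assume (c) and fix a discrete $P$. For the $j$th piece and each $i\ge1$, take a $2^{-i}$-net of log-cardinality at most $C_j2^{ip}$. Regard its elements as constant procedures, and divide the weight $2^{-i-j}$ equally among them. By (10), the risk on the $j$th piece is
$$O\big(\inf_i\{4^{-i}+2^{ip}/n\}\big)=O(n^{-\gamma}).$$
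Theorem 2 above now gives (a). ∎

The conclusion cannot in general be reached by selecting among countably many classes with uniform entropy bounds. The following example adapts a classification example of Bousquet et al. (2021).

EXAMPLE 1: A covariate $x$ is a finite list of pairs (name, value) in $\mathbb R\times[0,1]$. Let $x[t]$ be the value at the first occurrence of the name $t$, or 0 if $t$ does not occur. Let $\mathcal F$ consist of the functions $g(x[t_1],\dots,x[t_d])$, where the names are arbitrary and $g:[0,1]^d\to[0,1]$ has Hölder smoothness $\alpha$ with any constant.

A discrete design involves only countably many names, and Hölder balls have sup-norm entropy $O(\epsilon^{-d/\alpha})$. So (c) holds, and one procedure has risk $O(n^{-2\alpha/(2\alpha+d)})$ under every design.

However, in any countable decomposition of $\mathcal F$, some piece contains infinitely many functions $x\mapsto x[t]$. Assigning independent fair bits to $M$ of their names makes $M$ of them $2^{-1/2}$-separated. That piece has no entropy bound that is uniform over designs.

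The term $L$ in Theorem 2 cannot be reduced, even along a subsequence.

THEOREM 3: *Let $r$ be a rate with $\liminf nr(n)/\log n=0$. There is a measurable class $\mathcal F$ on a countable space with the following properties.*

*(i) For every design $P$, some procedure has risk $O(1/n)$ at $(P,f)$ for all $f\in\mathcal F$.*

*(ii) No single procedure attains $r$ at all designs and all $f\in\mathcal F$.*

REMARK: By Theorems 2 and 3, attaining $r$ design by design is equivalent to attaining it with one procedure, for all measurable classes, if and only if $\liminf nr(n)/\log n>0$.

PROOF: Put $a_0=1$. Recursively choose $n_k$ with $2k^2n_kr(n_k)\le\frac14\log n_k$, and set
$$a_k=\sqrt{2k\,r(n_k)},\qquad M_k=\lceil\exp(kn_ka_k^2)\rceil .$$
Then $M_ka_k\le2n_k^{-1/4}\sqrt{\log n_k}$, so we can take $n_k$ large enough that $M_ka_k\le a_{k-1}/4$. Since $M_k\ge2$, we have $a_k\le a_{k-1}/8$, and hence
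$$\sum_{i\ge k}M_ia_i\le\tfrac27a_{k-1}. \tag{11}$$

Consider the tree with branches $b=(b_1,b_2,\dots)$, where $0\le b_k<M_k$. A node of level $k$ is a string $u=(u_1,\dots,u_{k-1})$. Put
$$\phi(b)=\sum_ib_ia_i,\qquad \phi(u)=\sum_{i<k}u_ia_i .$$
Give $u$ its own block of points $\mathcal X_u=\{u\}\times\{0,1\}^{\{0,\dots,M_k-1\}}$, and let $\mathcal X$ be the union of the blocks. For $u$ of level $k$, define
$$
f_b(u,e)=\begin{cases}\phi(u)+a_ke_{b_k}&\text{if $b$ passes through $u$},\\ \phi(b)&\text{otherwise.}\end{cases}
$$
By (11) the values lie in $[0,1]$. They are continuous in $b$, so $\mathcal F=\{f_b\}$ is a measurable class.

Take $Q_u$ uniform on $\mathcal X_u$, $n_u=n_k$ and $\rho_u=a_k$. The functions of two branches through $u$ agree on the blocks of its ancestors. On $\mathcal X_u$ their squared distance is $a_k^2/2=kr(n_k)$ if the branches take different children, and zero otherwise. Thus we have an $r$-tree, and (ii) follows from Theorem 1.

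For (i), we first show that
$$\|f_b-f_{b'}\|_\infty\le2|\phi(b)-\phi(b')|. \tag{12}$$
Suppose $b$ and $b'$ first differ in coordinate $h$. By (11), $\Delta=|\phi(b)-\phi(b')|\ge\frac57a_h$. At a node of level at most $h$, either both branches pass or neither does, so the functions differ by at most $\max(a_h,\Delta)$ on its block. At a deeper node at most one branch passes, and by (11) its function is within $\frac27a_h$ of its value of $\phi$. The difference is then at most $\Delta+\frac27a_h$. This proves (12).

Fix $P$, and let $U$ be the set of nodes with $P(\mathcal X_u)>0$. If $u\in U$ and $b$ avoids $u$, then
$$\hat\phi_u=\frac1{nP(\mathcal X_u)}\sum_{i=1}^nY_i\,1\{X_i\in\mathcal X_u\}$$
is unbiased for $\phi(b)$, with variance at most $2/(nP(\mathcal X_u))$. Choose $\hat b$ with $\phi(\hat b)$ nearest to $\hat\phi_u$. By (12), $f_{\hat b}$ has risk $O(1/n)$ at all such $b$.

It remains to treat the branches that pass through every node of $U$. If $U$ is infinite, there is at most one. If $U$ is finite, they give finitely many elements of $L_2(P)$. In both cases, finitely many constant procedures cover them. Combining all these procedures by (10) proves (i). ∎

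## 5 Rates faster than the parametric rate

Below $1/n$ the design again loses its value, and the attainable risk drops at once to a nearly exponential level. Hanneke and Moran (2026) find a nearly exponential regime in agnostic classification. The use of a vote among disjoint batches follows Bousquet et al. (2021).

THEOREM 4: *For a measurable class $\mathcal F$, the following are equivalent.*

*(a) For every discrete design, some procedure has risk $o(1/n)$ at every $f\in\mathcal F$.*

*(b) The class $\mathcal F$ has only countably many restrictions to each countable subset of $\mathcal X$.*

*(c) For every nonnegative sequence $\psi(n)=o(n)$, one procedure has risk $O(e^{-\psi(n)})$ at every design and every $f\in\mathcal F$.*

PROOF: Clearly (c) implies (a).

Assume (a). Let $P$ be a discrete design that charges every point of a given countable set, and let $\delta_P$ be its procedure. The class is the union over $N$ of the sets
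$$\mathcal F_N=\{f\in\mathcal F:\ nR(P,f;n;\delta_P)<1/32\ \text{ for all }n\ge N\}.$$
Suppose $f,g\in\mathcal F_N$ have $0<\Delta=\|f-g\|_P^2\le1/N$, and take $n=\lfloor1/\Delta\rfloor$. By Pinsker's inequality, the two laws of the data are within $1/2$ in total variation. Le Cam's two-point bound makes one of the two risks at least $\Delta/16\ge1/(32n)$, a contradiction. So $\mathcal F_N$ is separated in the separable space $L_2(P)$, and is countable there. This gives (b).

Assume (b). Apply Lemma 1 to the menus of types $(1,\dots,1)$ whose two entries are
$$\{\text{last coordinate}\le\alpha\},\qquad\{\text{last coordinate}\ge\beta\},$$
for rationals $0\le\alpha<\beta\le1$. Case (A) would give uncountably many restrictions to the countably many points of the tree. Hence (B) holds.

For a selector $\tau$, let $g_{\tau,z}(x)$ be the supremum of those $\alpha$ for which $\tau$ picks the first entry of some menu $(\alpha,\beta)$ at $(z,x)$, with $\sup\emptyset=0$. Let $z$ be reliable. For almost every $x$, the first entry is picked only if $\alpha<f(x)$, and it is always picked if $\beta\le f(x)$. Thus $g_{\tau,z}=f$ almost everywhere.

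Enumerate the pairs of a selector and a positive integer as $(\tau_j,q_j)$, and let $t_j$ be the length of $\tau_j$. Choose $\eta_n\to0$ with $n\eta_n^2/(\psi(n)+\log n)\to\infty$, and put $h=\lfloor n/2\rfloor$. The procedure is as follows.

1. For each $j\le h$ with $t_j<h$, form $\lfloor h/(t_j+1)\rfloor$ disjoint $t_j$-tuples $z$ from the first $h$ covariates. The functions $g_{\tau_j,z}$, with repetitions, make up list $j$.
2. Compute the mean squared error of every listed function on the last $h$ observations. A function *survives* if its error is within $\eta_n$ of the smallest one over all lists.
3. Take the first $j$ for which at least a fraction $1/q_j$ of list $j$ survives, and output the pointwise median of its survivors. Output 0 if there is no such $j$.

Fix $(P,f)$, and let $p_j$ be the probability that $g_{\tau_j,z}=f$ in $L_2(P)$ when $z\sim P^{t_j}$. By (B), some $j^*$ has $p_{j^*}\ge2/q_{j^*}$. Let $\kappa$ be the smallest positive number among the $1/q_j$ and the $p_j/2$ with $j\le j^*$.

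Call $g$ a *near miss* if $0<\|g-f\|_P^2\le2\eta_n$. For fixed $j$, the probability that $g_{\tau_j,z}$ is a near miss tends to zero. By Hoeffding's inequality, outside an event of probability $O(e^{-cn})$ for some $c=c(P,f)>0$, every list $j\le j^*$ has two properties. The fraction of near misses is below $\kappa$. The fraction equal to $f$ is at least $p_j/2$, and is zero if $p_j=0$.

The variables $(Y-g(X))^2-(Y-f(X))^2$ have mean $\|g-f\|_P^2$ and are sub-Gaussian with an absolute constant. There are at most $n^2$ listed functions. So, outside an event of probability at most $2n^2e^{-c'n\eta_n^2}$ with $c'>0$, all their empirical means are within $\eta_n$ of their expectations.

Outside these two events, every listed function equal to $f$ survives, and every other survivor is a near miss. The selected index therefore satisfies $j\le j^*$ and $p_j>0$. A strict majority of its survivors equal $f$, so the median equals $f$ almost everywhere. The risk is at most the probability of the two exceptional events, which is $O(e^{-\psi(n)})$. ∎
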